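# Characterizing the Densities That Can Be Bit Blasted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit blasting represents a continuous density, discretized into $2^b$ cells, by a discrete probabilistic program with $\mathrm{poly}(b)$ coin flips. Garg, Holtzen, Van den Broeck and Millstein achieved this without error for mixed-gamma densities and left the case of Gaussians open. We characterize the analytic densities for which it is possible on every interval. The criterion is that the values of the distribution function along arithmetic progressions obey a fixed rational recurrence. If they do, $\Theta(b)$ coins suffice on every bounded interval. If they do not, almost every interval needs at least $(2^b-1)/b$ coins. We also answer the Gaussian question: the standard normal on $[0,1)$ needs exactly $2^b-1$ coins for every $b$, so naive enumeration is optimal. Finally, for sums of polynomials times exponentials of polynomials, we prove the dichotomy for program size as well.

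## 1 Introduction

Exact inference for discrete probabilistic programs can be applied to a hybrid program once its continuous variables are discretized. A table of $2^b$ cell probabilities costs $2^b-1$ coin flips, which limits the attainable precision. Garg et al. [8] introduced *bit blasting* to avoid this cost. A bit blasting uses $\mathrm{poly}(b)$ biased coins and conditioning, and it is *sound* if every cell receives exactly its true probability.

They constructed sound bit blastings for *mixed-gamma* densities, the mixtures of $x^\alpha e^{\beta x}$ with integer $\alpha\ge0$. Their system HyBit approximates all other densities. They asked whether Gaussians have a sound bit blasting [8, §4.2], and proposed enlarging the class of densities that do. Lower bounds are delicate here, because the biases may be arbitrary real numbers and the conditioning event may be any Boolean function.

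This paper finds the boundary of the class. Call a distribution function $F$ *recurrent* if a single rational function $R$ with rational coefficients satisfies
$$F(x+nt)=R\big(F(x),F(x+t),\dots,F(x+(n-1)t)\big)$$
identically in the point $x$ and the step $t$. We call the interval being discretized a *window*.

First, we prove a dichotomy for all analytic densities. Recurrence gives a sound bit blasting with $\Theta(b)$ coins on every window. Without recurrence, almost every window needs at least $(2^b-1)/b$ coins.

Second, we consider densities $\sum_iP_ie^{Q_i}$ with polynomials $P_i,Q_i$. If the distribution function has the same form, the whole program can have polynomial size. Otherwise almost every window needs exactly $2^b-1$ coins.

Third, we rule out a sound bit blasting for every Gaussian with algebraic parameters on every window with algebraic endpoints. This includes all rational choices.

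**Table 1.** Coins needed for a sound discretization into $2^b$ cells.

| Distribution | Coins | Windows |
|---|---|---|
| Rayleigh; Weibull and beta with integer shapes; chi with even degrees of freedom | $\Theta(b)$, in a program of size $\mathrm{poly}(b)$ | all |
| Logistic; Pareto and log-logistic with integer shape | $\Theta(b)$ | all |
| Student-t, Cauchy, log-normal, Gumbel; gamma, beta, Weibull and Pareto with a non-integer shape | $\ge(2^b-1)/b$ | almost all |
| Gaussian, finite Gaussian mixtures, Maxwell | $2^b-1$ | almost all |
| Gaussian with algebraic mean and variance | $\ge2^{b-1}-1$ | all algebraic |

The contributions are organized as follows:

1. Section 2 illustrates the role of recurrences on three densities.
2. Section 3 gives the dichotomy (Theorem 5) and applies it to standard families.
3. Section 4 gives the polynomial-size programs (Theorem 8) and the bound for Gaussians (Theorem 10).

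The appendices contain the proofs.

## 2 Motivating Examples

Each example divides $[0,1)$ into cells of width $h=2^{-b}$.

### 2.1 The Rayleigh Distribution

The density $2xe^{-x^2}$ is not mixed-gamma. Cell $k$ has mass $e^{-k^2h^2}(1-e^{-(2k+1)h^2})$, and the following program reproduces these masses with $4b+1$ coins.

```
k = uniform b-bit integer
for i in 0..2b-1:  u[i] = flip(exp(-2^i * h^2))
for i in 0..b:     v[i] = flip(exp(-2^i * h^2))
observe(u[i] is true for every 1-bit i of k^2)
observe(v[i] is false for some 1-bit i of 2k+1)
return k
```

The distribution function is recurrent, since the tails $T_j=1-F(x+jt)$ satisfy $T_3=T_0T_2^3/T_1^3$.

### 2.2 The Logistic Distribution

For $F(x)=1/(1+e^{-x})$, the odds $F/(1-F)$ form a geometric sequence along any arithmetic progression, so $F$ is recurrent. The cell masses now involve $2^b+1$ different denominators, whereas conditioning performs only one division. However, a common denominator has degree $2^{O(b)}$, and we will show that coins are needed only in proportion to the logarithm of the degree.

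### 2.3 The Gaussian Distribution

The Gaussian *density* obeys the same identity as the Rayleigh tail. Soundness concerns its integrals, and we will see that the numbers $\int_0^{kh}e^{-x^2/2}dx$, for $1\le k\le 2^b$, satisfy no polynomial relation over $\mathbb Q$. A program with few coins has too few parameters to produce them.

## 3 Bit Blasting and Recurrences: Key Insights

### 3.1 Closures and Coin Complexity

Throughout, $b\ge1$ and $N=2^b$. We write $f$ for a probability density, $F$ for its distribution function, and $I$ for an open interval on which $f$ is real analytic and not identically zero. The norm $\|W\|$ of a polynomial is the sum of the absolute values of its coefficients.

**Definition 1 (discrete probabilistic closure [8]).** A *closure* with $m$ coins is a triple $(\varphi,\gamma,w)$. The vector $w\in[0,1]^m$ lists the biases of independent coins. The output $\varphi:\{0,1\}^m\to\{0,\dots,N-1\}$ and the accepting condition $\gamma:\{0,1\}^m\to\{0,1\}$ are arbitrary functions of the coins, with $\Pr[\gamma]>0$. The closure *represents* the distribution $p_k=\Pr[\varphi=k\mid\gamma]$.

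The *size* of a closure is $m$ plus the Boolean circuit size of $(\varphi,\gamma)$. A closure of polynomial size can be written as a Dice program [9] of polynomial size.

**Definition 2 (coin complexity).** A *window* is an interval $[a,a+\ell)$ of positive mass. It lies *in $I$* if $[a,a+\ell]\subseteq\bar I$. Put
$$h=\ell/N,\qquad x_k=a+kh,\qquad g_k=F(x_{k+1})-F(x_k).$$
The *coin complexity* $\kappa_b$ is the least number of coins in a closure that represents the distribution proportional to $(g_0,\dots,g_{N-1})$.

After the window is rescaled to $[0,1)$, a sound bit blasting in the sense of [8] exists exactly when $\kappa_b\le\mathrm{poly}(b)$. Changing the window amounts to changing the location and scale of $f$. "Almost every window" refers to Lebesgue measure on the pairs $(a,\ell)$. Implied constants may depend on $f$ and the window, but not on $b$.

For a window in $I$, all cell masses are positive. Counting outcomes and naive enumeration therefore give $b\le\kappa_b\le2^b-1$.

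**Definition 3 (recurrence).** Let $F_k(x,t)=F(x+kt)$ and $\Omega_n=\{(x,t):x,\ x+nt\in I\}$. The function $F$ is *recurrent on $I$* if there are $n\ge1$ and $A,B\in\mathbb Z[Y_0,\dots,Y_{n-1}]$ such that, on $\Omega_n$,
$$B(F_0,\dots,F_{n-1})\,F_n=A(F_0,\dots,F_{n-1})\quad\text{and}\quad\beta:=B(F_0,\dots,F_{n-1})\not\equiv0.\tag{1}$$

### 3.2 Few Coins Force a Recurrence

The unnormalized probabilities of a closure are multilinear in its biases. This limits their algebraic independence in two ways.

**Lemma 1.** *Suppose a closure with $m$ coins represents $p$, and $p_0>0$.*

1. *The field $\mathbb Q(p_0,\dots,p_{N-1})$ has transcendence degree at most $m$.*
2. *The products $\prod_{k\in T}(p_k/p_0)$, for $T\subseteq\{1,\dots,N-1\}$, span a $\mathbb Q$-vector space of dimension at most $N^m$.*

If $F$ is not recurrent, then on a typical window each ratio $g_k/g_0$ lies outside the field generated by the earlier ones. Each ratio then doubles the dimension in part 2, which forces $2^{N-1}\le N^m$.

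### 3.3 From Polynomials to Coins

The converse needs a way to turn formulas containing subtraction into probabilities.

**Lemma 2 (rounding).** *Let $d,S\ge1$ be integers and $\theta\in[-1,1]^d$. Let $W_0,\dots,W_{N-1}\in\mathbb Z[X_1,\dots,X_d]$ be multilinear and not all zero. Suppose each nonzero $W_k$ satisfies $\|W_k\|\le2^S$ and $W_k(\theta)\ge2^{-S}$. Put*
$$L=2S+\lceil\log_2d\rceil,\qquad\tau=\lceil\log_2(dL+S+1)\rceil .$$
*Then the following closure, with $b+d+\tau$ coins, represents the distribution proportional to $(W_k(\theta))_k$.*

```
k = uniform integer in [0, N)                          # b coins
y = unbiased random rounding of θ to L binary places   # d coins
j = τ-bit integer whose bit i has odds 2^(2^i) : 1     # τ coins
observe(bit j of the integer 2^(dL) * W_k(y) is 1)
return k
```

Multilinearity makes the rounding exact on average. All subtraction happens inside the deterministic accepting condition. Since $\tau$ is logarithmic in $S$, we can afford coefficients with exponentially many digits.

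### 3.4 From a Recurrence to Polynomials

We first record a restriction that recurrence places on $F$.

**Lemma 3 (continuation).** *If $F$ is recurrent on $I$, then $F|_I$ extends to a meromorphic function of finite order on $\mathbb C$.*

Since $F$ is bounded on $I$, the extension is analytic at every point of $\bar I$.

Applying (1) cell by cell takes about $2^b$ rounds and gives only a doubly exponential degree bound. But the same recurrence holds for every step. Using the steps $h,2h,4h,\dots$ reaches all grid points in $O(b)$ rounds.

**Lemma 4 (doubling).** *Let $F$ be recurrent on $I$. Fix a window and a compact interval $J\subseteq\bar I\cap[a,a+\ell]$ of positive length. There is a constant $C$ such that, for every $b$, some $\theta\in[0,1]^C$ has the following property. For each grid point $x_k\in J$ there are integer polynomials $U_k,V_k$ with $F(x_k)=U_k(\theta)/V_k(\theta)$ and*
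$$\max\{\deg U_k,\ \deg V_k,\ \log_2\|U_k\|,\ \log_2\|V_k\|,\ -\log_2|V_k(\theta)|\}\le2^{Cb}.\tag{2}$$

### 3.5 The Dichotomy

**Theorem 5.** *Let $f$ be real analytic and not identically zero on $I$.*

1. *If $F$ is recurrent on $I$, then $\kappa_b=\Theta(b)$ for every window in $I$.*
2. *Otherwise, almost every window in $I$ has $\kappa_b\ge(2^b-1)/b$ for all $b$.*

In particular, polynomially many coins on a positive-measure set of windows imply linearly many coins on all windows.

**Corollary 6.** *Let $f$ be analytic outside a finite set. Then $f$ has a sound bit blasting on every window if and only if $F$ is recurrent on each interval of the complement. In that case $O(b)$ coins suffice.*

**Example 1.** Part 2 of Theorem 5 cannot be extended to all windows. On $I=(0,1)$, take
$$F(x)=x+\tfrac12\sum_{j\ge1}e^{-2^j}\sin(2^j\pi x),$$
whose density exceeds $0.4$. By Hadamard's gap theorem, the lines $|\mathrm{Im}\,x|=1/\pi$ are a natural boundary. Lemma 3 shows that $F$ is not recurrent.

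On the window $[0,1)$, however, the terms with $j\ge b$ vanish at every grid point. For $j<b$, the sine at $x_k$ is $\mathrm{Im}\prod_i\zeta_{i+j}$, where $\zeta_r=\exp(\mathrm i\pi2^{r-b})$ and $i$ runs over the 1-bits of $k$. Take as parameters $h$, the numbers $\frac12e^{-2^j}$ with $j<b$, and the real and imaginary parts of the $\zeta_r$ with $r<2b$. Lemma 2 applies with $d,S=O(b)$, so $\kappa_b=O(b)$.

### 3.6 Which Densities Are Recurrent?

**Lemma 7.** *Suppose $F|_I$ is a rational function, with complex coefficients, of $x$ and finitely many exponentials $e^{Q(x)}$ with $Q\in\mathbb C[x]$. Then $F$ is recurrent on $I$.*

This covers the mixed-gamma densities and the first two rows of Table 1. Lemma 3 gives the third row, as follows.

- **Non-integer shapes.** The gamma, Weibull, Pareto and beta formulas behave like a non-integer power of $x$ at $0$, or of $1-x$ at $1$. No meromorphic function does.
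- **Log-normal.** The density vanishes faster than every power of $x$ as $x\to0^+$, so it is not meromorphic at $0$.
- **Gumbel.** The function $\exp(-e^{-x})$ has infinite order.
- **Student-t, including Cauchy.** The density $c(1+x^2/\nu)^{-(\nu+1)/2}$ is meromorphic only if $(\nu+1)/2$ is an integer. In that case $1=\int f=2\pi\mathrm i\operatorname{Res}_{\mathrm i\sqrt\nu}f$. But the derivative of a meromorphic function has no nonzero residue.

Table 1 of [8] lists the gamma, chi-squared and Student-t densities without restrictions, although the theorems there assume integer exponents. Our results show that this assumption is necessary, and that the Student-t entry fails on almost every window.

## 4 Gaussians and Their Relatives

### 4.1 Polynomial-Size Programs

Theorem 5 counts coins, as the definition of bit blasting does, and its accepting condition may need a large circuit. For the following class we also control program size.

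Let $\mathcal E$ be the set of finite sums $\sum_iP_ie^{Q_i}$ with $P_i,Q_i\in\mathbb C[x]$. We normalize the $Q_i$ to be distinct with $Q_i(0)=0$. If $f=\sum_iP_ie^{Q_i}$ on $I$, then $F|_I\in\mathcal E$ exactly when each equation
$$v'+Q_i'v=P_i\tag{3}$$
has a polynomial solution $v$. This is Liouville's criterion for an elementary integral, and it can be checked by linear algebra.

**Theorem 8.** *Suppose $f|_I\in\mathcal E$.*

1. *If $F|_I\in\mathcal E$, then every window in $I$ has a sound bit blasting with $O(b)$ coins and size $\mathrm{poly}(b)$.*
2. *Otherwise, almost every window in $I$ has $\kappa_b=2^b-1$ for all $b$.*

For a Gaussian mixture, $P_i$ is a nonzero constant and $Q_i$ is quadratic, so (3) has no polynomial solution. For $x^re^{-x^2/2}$ with integer $r\ge0$, it has one exactly when $r$ is odd. Thus the Rayleigh density can be bit blasted on every window and the Maxwell density on almost none. Multiplication by $x$, which drives the construction in [8], does not preserve bit blastability in general.

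### 4.2 Explicit Gaussians

Example 1 shows that a particular rational window may be easy even when almost all windows are hard. To exclude this for Gaussians we use a classical result from transcendence theory, essentially due to Shidlovskii [17, Ch. 5]. Write $\Gamma_s(\alpha)=\int_0^\alpha u^{s-1}e^{-u}du$.

**Lemma 9.** *Let $s>0$ be rational and not an integer. For distinct positive algebraic numbers $\alpha_1,\dots,\alpha_M$, the values $\Gamma_s(\alpha_j)$ are algebraically independent over $\mathbb Q$.*

**Theorem 10.** *Fix a window with algebraic endpoints and any $b\ge1$.*

1. *A Gaussian with algebraic mean $\mu$ and algebraic variance has $\kappa_b\ge2^{b-1}-1$. If no two distinct grid points are mirror images about $\mu$, then $\kappa_b=2^b-1$.*
2. *A gamma density with non-integer rational shape and algebraic rate has $\kappa_b=2^b-1$ if the window lies in $[0,\infty)$.*

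For a window symmetric about $\mu$, a fair coin for the sign followed by enumeration uses $2^{b-1}$ coins. The general bound in part 1 is therefore tight to within one coin.

A coin on which neither $\varphi$ nor $\gamma$ depends can be deleted. Hence the bounds also hold for the number of nodes in a binary decision diagram for the closure, under any variable order. The proof uses only transcendence degree, so it also bounds the number of real parameters in a Bayesian network, arithmetic circuit or finite Markov chain that yields the same cell probabilities.

## 5 Related Work

*Discretization in probabilistic programs.* The model, the Gaussian question and the mixed-gamma construction are due to Garg et al. [8], who build on Dice [9] and on binary encodings of integers [3]. Their construction also gives decision diagrams of linear size, which we do not claim for ours. The variable $j$ in Lemma 2 is an instance of their exponential construction, which goes back to Marsaglia [14]. Slice [18] discretizes exactly by tabulating the masses between finitely many comparison thresholds. We know of no earlier superpolynomial lower bound on the number of coins in a sound bit blasting.

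*Exact random generation.* Feldman et al. [7] simulate fair dice in bounded time using few types of biased coin. Knuth and Yao [13] and Kindler and Romik [12] characterize the analytic and smooth distributions produced by finite-state generators with fair bits. Karney [10] samples Gaussians exactly, and de Medeiros et al. [6] verify exact continuous samplers. Those samplers use unbounded time and memory, so they are not closures. Realizing polynomials as acceptance probabilities is also the basis of Bernoulli factories [11].

*Algebraic lower bounds.* Counting parameters by transcendence degree is a standard method [2]. Counting the dimension spanned by products is the technique of Shoup and Smolensky [16]. Lemma 1 applies both to closures. The number theory behind Theorem 10 is classical [1, 17], and our contribution there is its application.

*Rational recurrences.* Clemente et al. [4] study sequences defined by rational recurrences and use stabilizing chains of fields, as we do in Lemma 7. The proof of Lemma 3 follows Poincaré's method of continuing a function through a multiplication formula. What is new here is the equivalence between recurrence and coin complexity.

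## 6 Conclusion and Future Work

An analytic density can be soundly bit blasted on all windows exactly when its distribution function is recurrent. The class includes the Rayleigh and logistic distributions and excludes the Gaussian. Our lower bounds concern exact soundness and do not limit approximations such as those in HyBit.

Three questions remain open. We do not know whether every recurrent density, in particular the logistic, has a program of polynomial size. We do not know whether the factor $1/b$ in Theorem 5 can be removed. Finally, for Gaussians with transcendental parameters, our bound covers only almost every window.

## A Proofs of the Lower Bound

### A.1 Proof of Lemma 1

Summing over coin outcomes gives $\Pr[\varphi=k,\ \gamma]=W_k(w)$, where $W_k$ is a multilinear integer polynomial. Thus $p_k=W_k(w)/\sum_jW_j(w)$ lies in $\mathbb Q(w)$, which proves part 1.

For part 2, multiply every product by the nonzero number $W_0(w)^{N-1}$. The result is
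$$W_0(w)^{N-1-|T|}\prod_{k\in T}W_k(w),$$
an integer polynomial of degree at most $N-1$ in each $w_i$. All these numbers lie in the span of $N^m$ monomials. ∎

### A.2 Proof of Theorem 5, Part 2

Fix $b$. The set $\Omega_N$ is convex and open, so its analytic functions form an integral domain. We work in the fraction field. Put $G_k=F_{k+1}-F_k$, and $r_k=G_k/G_0$ for $1\le k<N$.

Suppose $r_k\in\mathbb Q(r_1,\dots,r_{k-1})$ for some $k$. Then
$$F_{k+1}=F_k+G_0r_k\in\mathbb Q(F_0,\dots,F_k).$$
Clearing denominators gives (1) with $n=k+1$ on $\Omega_N$, and hence on $\Omega_n$ by the identity theorem. This contradicts the hypothesis.

It follows by induction on $k$ that the products $\prod_{j\in T}r_j$ with $T\subseteq\{1,\dots,k\}$ are linearly independent over $\mathbb Q$. Indeed, a relation has the form $u+vr_k=0$, with $u,v$ rational combinations of the earlier products. We must have $v=0$, and then $u=0$.

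Each nontrivial rational combination of the $2^{N-1}$ products, multiplied by $G_0^{N-1}$, is therefore a nonzero analytic function on $\Omega_N$. Its zero set has measure zero, and there are countably many such combinations. So for almost every $(a,\ell)$, the products evaluated at $(x,t)=(a,\ell/N)$ are linearly independent over $\mathbb Q$. At that point $r_k=g_k/g_0$, and Lemma 1 gives
$$2^{N-1}\le N^{\kappa_b}=2^{b\kappa_b}.$$
The union of the exceptional sets over all $b$ still has measure zero. ∎

## B Proofs of the Upper Bound

### B.1 Proof of Lemma 2

For each $i$, choose consecutive multiples $\theta_i^-<\theta_i^+$ of $2^{-L}$ in $[-1,1]$ that enclose $\theta_i$. Set $y_i=\theta_i^+$ with probability $2^L(\theta_i-\theta_i^-)$, and $y_i=\theta_i^-$ otherwise. The $y_i$ are independent with means $\theta_i$, so multilinearity gives $\mathbb E\,W_k(y)=W_k(\theta)$.

On $[-1,1]^d$, each partial derivative of $W_k$ has absolute value at most $2^S$. Hence
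$$|W_k(y)-W_k(\theta)|\le d\,2^{S-L}\le2^{-S},$$
and so $W_k(y)\ge0$. Therefore $2^{dL}W_k(y)$ is an integer in $[0,2^{dL+S}]$. It has at most $2^\tau$ binary digits.

Since $\prod_{i<\tau}(1+2^{2^i})=2^{2^\tau}-1$, each value $j\in\{0,\dots,2^\tau-1\}$ has probability $2^j/(2^{2^\tau}-1)$. Given $k$ and $y$, the observation thus succeeds with probability $2^{dL}W_k(y)/(2^{2^\tau}-1)$. Averaging over $y$ gives $W_k(\theta)$ times a positive constant independent of $k$. ∎

### B.2 Proof of Lemma 3

Fix $y\in I$. The points $(y+\lambda t,t)$ with $1<\lambda<2$ and small $t>0$ fill an open set. So for some such $\lambda$, the function $t\mapsto\beta(y+\lambda t,t)$ is not identically zero.

Put $G(z)=F(y+z)$, $q_j=(\lambda+j)/(\lambda+n)$ and $q=q_{n-1}<1$. Substituting $x=y+\lambda t$ and $z=(\lambda+n)t$ in (1) gives, near $0$,
$$G(z)=\frac{A(G(q_0z),\dots,G(q_{n-1}z))}{B(G(q_0z),\dots,G(q_{n-1}z))},$$
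with a denominator that is not identically zero. If $G$ is meromorphic on $|z|<\rho$, the right side is meromorphic on $|z|<\rho/q$. Iterating extends $G$ to $\mathbb C$.

The standard bounds on the Nevanlinna characteristic of sums, products and reciprocals [5, Ch. 1] now give $T(r,G)\le C\,T(qr,G)+C$ for large $r$. Hence $T(r,G)\le r^{O(1)}$. ∎

### B.3 Proof of Lemma 4

By Lemma 3, we may regard $F|_J$ as analytic on a neighborhood of $J$. Identity (1) holds whenever $x,x+nt\in J$.

*Denominators for small steps.* For $x$ in the interior of $J$, expand $\beta(x,t)=\sum_\nu\beta_\nu(x)t^\nu$. Let $\nu$ be least with $\beta_\nu\not\equiv0$, and choose an interior point $y$ with $\beta_\nu(y)\ne0$. There are $c,\delta>0$ such that $[y-n\delta,y+(n+1)\delta]\subseteq J$ and
$$|\beta(x,t)|\ge c|t|^\nu\qquad\text{for }x\in[y,y+\delta],\ |t|\le\delta.\tag{4}$$

*Denominators for one large step.* Fix $b_0$ so that $H=\ell2^{-b_0}\le\delta/(n+1)$. Each function $\beta(\cdot,\pm H)$ is analytic on the compact interval $\{x:x,\ x\pm nH\in J\}$, and is nonzero at $y$ by (4). It therefore has finitely many zeros there, each of finite order. So there are constants $c'>0$ and $\nu'$ with
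$$|\beta(x,\pm H)|\ge c'h^{\nu'}\tag{5}$$
whenever $x$ is at distance at least $h$ from these zeros.

*Computing the grid values.* If $b\le b_0$, there are $O(1)$ grid points, and we make each value of $F$ a parameter. Otherwise let $y_0$ be the first grid point with $y_0\ge y$. Take as parameters the $n$ values $F(y_0),\dots,F(y_0+(n-1)h)$.

Treat the steps $t=h,2h,\dots,H/2$ in turn, assuming that all grid values in $[y_0,y_0+nt)$ are known. For $i=0,\dots,n-1$, spend one round on the grid points
$$x\in[y_0+(n+i)t,\ y_0+(n+i+1)t).$$
Compute each $F(x)$ by (1) from the known values at $x-nt,\dots,x-t$. The denominator is $\beta(x-nt,t)$, to which (4) applies. These $n$ rounds double the known interval. After $n(b-b_0)$ rounds, all grid values in $[y_0,y_0+nH)$ are known.

Now extend the known interval by length $H$ per round until it covers $J$. Use step $H$ to move right and step $-H$ to move left. This takes $O(1)$ rounds. The denominator for $F(x)$ is $\beta(x\mp nH,\pm H)$. If $x\mp nH$ is at distance less than $h$ from a zero of $\beta(\cdot,\pm H)$, make $F(x)$ a new parameter instead. This happens at most twice per zero.

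In total there are $O(1)$ parameters, all in $[0,1]$, and $O(b)$ rounds. By (4) and (5), every denominator used has absolute value at least $2^{-O(b)}$.

*Bounding the polynomials.* Represent parameter $i$ by the pair $(X_i,1)$. Let $D\ge1$ bound the degrees of $A$ and $B$ in each variable. If the inputs to an application of (1) are represented by $(U^{(i)},V^{(i)})$, put $Y_i=U^{(i)}/V^{(i)}$ and represent the output by
$$U=A(Y_0,\dots,Y_{n-1})\prod_i(V^{(i)})^D,\qquad V=B(Y_0,\dots,Y_{n-1})\prod_i(V^{(i)})^D.$$
These are integer polynomials. Moreover, $V(\theta)$ equals the denominator used times $\prod_iV^{(i)}(\theta)^D$.

The norm is submultiplicative. So if the left side of (2) is at most $\omega$ for all inputs, it is at most $nD\omega+O(b)$ for the output. After $O(b)$ rounds it is at most $2^{O(b)}$. ∎

### B.4 Proof of Theorem 5, Part 1

We prove slightly more. Let $J$ be as in Lemma 4 and suppose it contains a cell. We show that $O(b)$ coins represent the distribution proportional to $g_k$ on the cells contained in $J$. The theorem is the case $J=[a,a+\ell]$, together with $\kappa_b\ge b$.

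The density is nonnegative and analytic on $J$, with finitely many zeros, each of finite order. At least half of each cell lies at distance $\Omega(h)$ from all these zeros. Hence, uniformly over the cells in $J$,
$$g_k\ge2^{-O(b)}.\tag{6}$$

Take the polynomials of Lemma 4 and put $\Pi=\prod_{x_k\in J}V_k^2$. For each cell in $J$, define the integer polynomial
$$Z_k=\Pi\cdot\left(\frac{U_{k+1}}{V_{k+1}}-\frac{U_k}{V_k}\right),$$
and put $Z_k=0$ for the other cells. For cells in $J$ we have $Z_k(\theta)=\Pi(\theta)g_k>0$. There are at most $N+1$ grid points, so (2) and (6) bound $\deg Z_k$, $\log_2\|Z_k\|$ and $-\log_2Z_k(\theta)$ by $2^{O(b)}$.

Replace each power $X_i^r$ by $\prod_jX_{ij}$, where $j$ runs over the 1-bits of $r$. Put $\theta_{ij}=\theta_i^{2^j}\in[0,1]$. This gives multilinear polynomials in $d=O(b)$ variables with the same norms and values. Lemma 2 with $S=2^{O(b)}$ yields a closure with $O(b)$ coins. ∎

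### B.5 Proof of Corollary 6

On a piece where $f\equiv0$, the function $F$ is constant and hence recurrent. Necessity on the other pieces is Theorem 5.

For sufficiency, divide the cells of positive mass into $O(1)$ groups. Each group is either the set of cells inside the closure of one piece, or a single cell with a breakpoint in its interior. By B.4, each group has a closure with $O(b)$ coins.

Run these closures on disjoint coins and require all of them to accept. Their outputs remain independent and keep their distributions. Then $O(1)$ further coins select a group with probability proportional to its mass. ∎

### B.6 Proof of Lemma 7

Taylor's formula gives
$$e^{Q(x+kt)}=\prod_jE_j^{\,k^j},\qquad E_j=\exp\big(Q^{(j)}(x)t^j/j!\big).$$
So all the $F_k$, viewed as meromorphic functions on $\mathbb C^2$, lie in one finitely generated extension of $\mathbb Q$. Its generators are $x$, $t$, the $E_j$ for each $Q$, and the coefficients of the rational function.

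Every subfield of a finitely generated field is finitely generated. The chain $\mathbb Q(F_0,\dots,F_n)$ therefore stabilizes, and $F_n\in\mathbb Q(F_0,\dots,F_{n-1})$ for some $n$. ∎

## C Proofs for Gaussians and Their Relatives

### C.1 Independence of Integrals

We use *Ostrowski's theorem* [15]. Let $\mathcal L\supseteq\mathbb C$ be a field of meromorphic functions on a disc, closed under differentiation, and suppose $u_1',\dots,u_M'\in\mathcal L$. If the $u_j$ are algebraically dependent over $\mathcal L$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathcal L$.

The next lemma combines this with Liouville's classical argument.

**Lemma 11.** *Let $\mathcal K=\mathbb C(z^{1/q})$, with $q$ a positive integer, on a disc avoiding $0$. Suppose $u_j'=\sum_Q\rho_{j,Q}e^Q$ for $1\le j\le M$, where $\rho_{j,Q}\in\mathcal K$ and $Q$ runs over a finite set of polynomials with $Q(0)=0$. Let $\mathcal L$ be generated over $\mathcal K$ by the $e^Q$. If the $u_j$ are algebraically dependent over $\mathcal L$, then there are constants $c_j$, not all zero, such that each equation*
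$$v'+Q'v=\sum_jc_j\rho_{j,Q}$$
*has a solution $v\in\mathcal K$.*

*Proof.* Ostrowski's theorem gives a nontrivial combination $u=\sum_jc_ju_j\in\mathcal L$. Choose a $\mathbb Z$-basis $R_1,\dots,R_r$ of the additive group generated by the $Q$, and put $y_i=e^{R_i}$. Exponentials of distinct polynomials vanishing at $0$ are linearly independent over $\mathbb C(z)$. So the $y_i$ are algebraically independent over $\mathbb C(z)$, and hence over $\mathcal K$.

Embed $\mathcal L=\mathcal K(y_1,\dots,y_r)$ in the field of iterated Laurent series $\mathcal K((y_1))\cdots((y_r))$. The termwise derivation
$$\rho\,y^\nu\mapsto\Big(\rho'+\rho\sum_i\nu_iR_i'\Big)y^\nu$$
agrees with differentiation on $\mathcal K$ and on the $y_i$, and therefore on $\mathcal L$. The coefficient of the monomial $e^Q$ in the expansion of $u$ is the required $v$. ∎

### C.2 Proof of Theorem 8

*Part 1.* Consider one term $Pe^Q$ of $F$. Define
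$$\pi_j=e^{Q(a)}\frac{P^{(j)}(a)h^j}{j!},\qquad\zeta_{j,i}=\exp\left(\frac{Q^{(j)}(a)\ell^j}{j!}\,2^{i-jb}\right),$$
the latter for $1\le j\le\deg Q$ and $0\le i\le jb$. For $0\le k\le N$, Taylor's formula gives
$$P(x_k)e^{Q(x_k)}=\Big(\sum_j\pi_jk^j\Big)\prod_{j\ge1}\ \prod_{i\text{ a 1-bit of }k^j}\zeta_{j,i}.\tag{7}$$

Over all terms of $F$ there are $O(b)$ of these constants. Their moduli are at most an integer $M$ independent of $b$. Let $\theta$ list their real and imaginary parts, divided by $M$.

Summing the real parts of (7) gives $F(x_k)=T_k(\theta)$, where $T_k$ is a multilinear integer polynomial of norm $2^{O(b)}$. Put $W_k=T_{k+1}-T_k$. By (6), Lemma 2 applies with $d,S,L=O(b)$ and uses $O(b)$ coins.

The rounded parameters have $O(b)$ bits each and can be hard-wired. Formula (7) evaluates $W_k$ at them exactly, using $O(b)$ arithmetic operations on numbers of $O(b^2)$ bits. So the accepting condition has a circuit of polynomial size.

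*Part 2.* Some pair $(P,Q)=(P_i,Q_i)$ has no polynomial solution of (3). Then $\deg Q\ge2$, since (3) is always solvable when $Q'$ is constant. There is no rational solution either, because a pole of $v$ gives a pole of higher order in $v'$.

Fix $b$. For each $i$, at most one shift $s$ makes $Q(x+s)-Q_i(x)$ constant. We can therefore choose $t>0$, with $Nt$ less than the length of $I$, so that $Q(x+rt)-Q_i(x)$ is nonconstant for all $i$ and all integers $r\ne0$.

Apply Lemma 11 with $q=1$ to $u_k(x)=F(x+kt)$ for $0\le k\le N$, moving constant terms of exponents into the coefficients. If these functions were algebraically dependent, we would obtain constants with some $c_k\ne0$. By the choice of $t$, no other exponent agrees with $Q(x+kt)$ up to a constant. So
$$v'+Q'(x+kt)\,v=c_kP(x+kt)$$
would have a rational solution, a contradiction.

Thus $\Psi(F_0,\dots,F_N)$ is a nonzero analytic function on $\Omega_N$ for every nonzero integer polynomial $\Psi$. Discard the zero sets for all $\Psi$ and all $b$, which form a countable union of null sets. On each remaining window, the numbers $F(x_0),\dots,F(x_N)$ are algebraically independent. So are their $N$ differences, and so are the $N-1$ ratios $g_k/g_0$. Lemma 1 gives $\kappa_b\ge N-1$. ∎

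### C.3 Proof of Lemma 9

An *E-function* is a series $\sum a_nz^n/n!$ with algebraic coefficients that satisfies a linear differential equation over $\overline{\mathbb Q}(z)$, and for which the conjugates of $a_n$ and the common denominator of $a_0,\dots,a_n$ grow at most exponentially.

We use the *Siegel–Shidlovskii theorem* [17; 1, Theorem 1.1]. Suppose a vector $\mathbf y$ of E-functions satisfies $\mathbf y'=\mathbf A\mathbf y$, where $\mathbf A$ has entries in $\overline{\mathbb Q}(z)$. If $\xi\ne0$ is algebraic and is not a pole of $\mathbf A$, then
$$\operatorname{trdeg}_{\overline{\mathbb Q}}\mathbf y(\xi)=\operatorname{trdeg}_{\overline{\mathbb Q}(z)}\mathbf y(z).$$

Put
$$\Phi_j(z)=\sum_{n\ge0}\frac{(-\alpha_jz)^n}{n!\,(n+s)},\qquad E_j(z)=e^{-\alpha_jz}.$$
These are E-functions, since $\operatorname{lcm}(1,\dots,n)=2^{O(n)}$. They satisfy
$$z\Phi_j'+s\Phi_j=E_j,\qquad E_j'=-\alpha_jE_j,$$
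a system whose only finite pole is $0$. Also $\Gamma_s(\alpha_j)=\alpha_j^s\Phi_j(1)$.

Let $q$ be the denominator of $s$, and put $u_j=z^s\Phi_j$, so that $u_j'=z^{s-1}E_j$. Suppose the $u_j$ are algebraically dependent over $\mathcal L=\mathcal K(E_1,\dots,E_M)$. By Lemma 11, some equation $v'-\alpha_jv=cz^{s-1}$ with $c\ne0$ has a solution in $\mathcal K$.

Differentiation preserves each summand of $\mathcal K=\bigoplus_{i<q}z^{i/q}\mathbb C(z)$. So there is a solution $z^sv_0$ with $v_0$ rational, and
$$zv_0'+(s-\alpha_jz)v_0=c.$$
A pole of $v_0$ away from $0$ would give a pole on the left. So would a pole of order $\nu$ at $0$, because $s-\nu\ne0$. Hence $v_0$ is a polynomial. The left side is then either zero or of degree $\deg v_0+1$, which contradicts $c\ne0$.

Therefore the $\Phi_j$ are algebraically independent over $\mathcal L$. Let $r$ be the transcendence degree of the $E_j$ over $\overline{\mathbb Q}(z)$, so that the whole system has transcendence degree $r+M$. Apply the Siegel–Shidlovskii theorem at $\xi=1$, once to the whole system and once to the $E_j$ alone. The values $\Phi_j(1)$ raise the transcendence degree from $r$ to $r+M$, so they are algebraically independent. The factors $\alpha_j^s$ are nonzero and algebraic, and the lemma follows. ∎

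### C.4 Proof of Theorem 10

For a Gaussian with variance $\sigma^2$,
$$2\sqrt\pi\,\big(F(x)-\tfrac12\big)=\operatorname{sgn}(x-\mu)\,\Gamma_{1/2}\!\left(\frac{(x-\mu)^2}{2\sigma^2}\right).$$
Take $M+1$ consecutive grid points at distinct distances from $\mu$. At most one of the corresponding right-hand sides is zero, and the others are algebraically independent by Lemma 9.

The $M$ successive differences are linearly independent rational linear forms in these nonzero numbers, so they too are algebraically independent. They equal $2\sqrt\pi$ times the cell masses. Dividing by the first difference cancels this factor and leaves $M-1$ algebraically independent ratios of cell probabilities. Lemma 1 gives $\kappa_b\ge M-1$.

If no two grid points are mirror images, take $M=N$, which matches the naive upper bound. In every case, at least $N/2+1$ of the $N+1$ grid points lie in one closed half-line bounded by $\mu$, so we can take $M=N/2$. This proves part 1.

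For the gamma density with shape $s$ and rate $\lambda$, the function $F(x)$ is a constant multiple of $\Gamma_s(\lambda x)$. The numbers $\lambda x_k$ are distinct, nonnegative and algebraic, so the same argument applies with $M=N$. ∎
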